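# HOW OPTIMISTIC ARE MULTI-STEP IMPLICIT VALUES?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An expectile level is meant to specify how optimistic a critic is. The estimators IQ(τ, λ) and IV(τ, λ), however, apply the expectile score repeatedly to one sampled continuation, so the same outcome is favored many times. We determine which level they actually learn. We give an exact formula for the worst-case expectile level of every monotone, contractive, sublinear temporal-difference target. For IQ and IV with trace decay Λ, it reveals a **phase transition at τ = 1/(1+Λ)**. Below the threshold, the sharp level is (1−Λ)τ/(1−2Λτ). At or above it, no level smaller than one bounds the learned value, even in deterministic environments, and a gamble with any fixed chance of success can be valued as almost certain. The proposed default settings lie above the threshold. The threshold is also universal: a monotone estimator whose optimism stays between odds k and K can give a success n steps ahead credit at most min{1, K/kⁿ}. One estimator attains this bound for every n.

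## 1 INTRODUCTION

Learning from rare successes involves two choices: how much to favor good outcomes, and how far back to carry them. Anonymous (2027), building on implicit Q-learning (Kostrikov et al., 2022), assign these choices to separate parameters, τ and λ. They prove that a population operator, which averages after every step, converges to the τ-implicit value for all admissible λ. Their estimators average only after a whole backward pass, and their Remark 6 leaves this case uncharacterized.

The order matters after two steps. Take the default IV settings and a final state with two equally likely actions, paying 0 and 1. Its implicit value is 0.6, and its two sampled targets are 0.22 and 0.98. A preceding state with one action and no reward takes an expectile of these targets again. It learns 0.676γ instead of 0.6γ. Jiang et al. (2024) noted that such a recursion moves the fixed point, without identifying where it goes. We ask: *to which expectile level does the learned value correspond?*

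We obtain three results. **First**, we reduce the worst case over all environments and policies to a scalar renewal equation, for a broad class of nonlinear targets (Theorem 5). **Second**, we solve it for IQ and IV, locate the phase transition, and show that the excess optimism can span almost the whole range of returns (Theorems 7 and 9). **Third**, we find the exact trade-off between optimism and long-range credit among all monotone estimators (Theorem 10). Default IV is within a factor 1.18 of this trade-off, so another monotone recursion can do little better.

## 2 PRELIMINARIES

Fix $0<\gamma<1$. An *instance* is a finite MDP with deterministic rewards and transitions, together with a stationary policy $\pi$. Terminal states are absorbing, with zero rewards and zero predictions. An instance has *horizon* $H$ if every rollout terminates within $H$ steps; $H=\infty$ imposes no restriction. Along a rollout, write
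$$V_h=V(s_h),\qquad e_h=r_h+\gamma V_{h+1}-V_h .$$

**Expectiles and odds.** The level $\sigma\in[1/2,1)$ has odds $K=\sigma/(1-\sigma)$. Let $\chi_K(u)=\max\{u,u/K\}$. The implicit value $V_\pi^\sigma$, which we also write as $V^{[K]}$, is the unique function satisfying
$$\mathbb E[\chi_K(e_0)\mid s_0=s]=0\quad\text{for every }s. \tag{1}$$
It is nondecreasing in $K$. Both facts follow from Lemma 2 below, applied to the target $V_0+\chi_K(e_0)$.

**The sampled recursion.** Fix $1/2<\tau<1$, $0<\lambda_v\le1/\tau$ and $0<\lambda_q\le1$. Set
$$k=\frac{\tau}{1-\tau},\qquad \alpha=\tau\lambda_v,\qquad \beta=\frac{\alpha}{k},\qquad \Lambda=\alpha\lambda_q .$$
We call $\Lambda$ the *trace decay*. On a fragment of length $T$, IQ starts from $\bar V_T=V_T$ and computes
$$\bar Q_h=(1-\lambda_q)Q(s_h,a_h)+\lambda_q(r_h+\gamma\bar V_{h+1}),\qquad \bar V_h=V_h+\alpha\chi_k(\bar Q_h-V_h). \tag{2}$$
IV is the case $\lambda_q=1$. Exact least-squares regression replaces each prediction by the conditional mean of its target. We study the limit of these updates with $\pi$ fixed.

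## 3 FROM IMPULSE RESPONSES TO EFFECTIVE EXPECTILES

We first define the learned value of a general estimator, and then compute its worst-case optimism.

### 3.1 Existence of Learned Values

**Definition 1 (Monotone and coherent estimators).** A *monotone estimator* is a measurable real function $F(\mathbf V,\mathbf r)$ of the bounded sequences of predictions and rewards along a rollout. It is nondecreasing in both sequences, satisfies $F(0,0)=0$, and is $\rho$-Lipschitz in $\mathbf V$ for the supremum norm, with $\rho<1$.

It is *coherent* if also $F=V_0+\Phi(e_0,e_1,\dots)$, where $\Phi$ is subadditive and positively homogeneous, and $|\Phi(\mathbf e)|\le L\sum_h\gamma^h|e_h|$ for some $L$.

Coherent estimators include $n$-step returns, λ-returns and $n$-step expectile targets. The class is closed under finite mixtures and finite maxima.

**Lemma 2 (Existence and comparison).** *For a monotone estimator, the map $(\mathcal GV)(s)=\mathbb E[F\mid s_0=s]$ has a unique fixed point $V_F$, and its iterates converge to it. If $\mathcal GV\le V$, then $V_F\le V$. If $\mathcal GV\ge V$, then $V_F\ge V$.*

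*Proof.* The map is a monotone $\rho$-contraction, as in Blackwell (1965). Under either inequality, its iterates from $V$ converge monotonically to $V_F$. □

**Definition 3 (Effective expectile).** The *effective odds* $K_H(F)$ are the least $K\ge1$ such that $V_F\le V^{[K]}$ on every instance of horizon $H$, or $\infty$ if there is none. The *effective level* is $K_H(F)/(1+K_H(F))$, read as 1 when the odds are infinite.

### 3.2 An Exact Formula

**Definition 4 (Impulse responses).** Let $\mathbf 1_j$ be the sequence with a one at position $j$ and zeros elsewhere. For $n\ge1$ and $j\ge0$, define the nonnegative numbers
$$c_n=\frac{F(0,\mathbf 1_{n-1})}{\gamma^{n-1}},\qquad d_n=-\frac{F(0,-\mathbf 1_{n-1})}{\gamma^{n-1}},\qquad w_j=-\frac{F(-\mathbf 1_j,0)}{\gamma^j}.$$

We call $c_n$ the *credit*. It is the fraction of a discounted success at step $n$ that reaches the first state when the critic predicts zero everywhere. The numbers $d_n$ and $w_j$ measure the responses to a penalty and to a low prediction. Since $w_0\le\rho<1$, the renewal equations
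$$a_m=c_m+\sum_{j=0}^{m-1}w_ja_{m-j},\qquad b_m=d_m+\sum_{j=0}^{m-1}w_jb_{m-j} \tag{3}$$
determine nonnegative sequences $(a_m)_{m\ge1}$ and $(b_m)_{m\ge1}$.

**Theorem 5 (Effective odds of a coherent estimator).** *Let $F$ be coherent, $1\le K<\infty$ and $1\le H\le\infty$. Then $V_F\le V^{[K]}$ on every instance of horizon $H$ if and only if*
$$a_m\le Kb_m\quad\text{for every integer }1\le m\le H. \tag{4}$$

The extremal instances are variants of the combination lock (cf. Koenig & Simmons, 1993). A *lock* has states $n,\dots,1$ and parameters $\theta,p\in(0,1)$:

- In every state, the policy *quits* with probability $1-\theta$.
- In a state $m\ge2$, it otherwise *advances* to $m-1$, with reward zero.
- In state 1, it *wins* with probability $\theta p$ and *loses* with probability $\theta(1-p)$.

Quitting, winning and losing end the episode. In the *$K$-balanced lock* they pay $0$, $1$ and $-Kp/(1-p)$, respectively. By (1), this lock has $V^{[K]}\equiv0$.

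*Proof sketch.* Subadditivity bounds a target by the sum of its responses to single coordinates. Under (4), this produces a function $U\le0$ with $\mathcal G(V^{[K]}+U)\le V^{[K]}+U$. Conversely, as $\theta\to0$ in the balanced lock, one coordinate dominates each rollout and the subadditive bound becomes exact. Appendix A.1 contains the proof. □

## 4 A PHASE TRANSITION FOR MULTI-STEP IMPLICIT VALUES

**Eliminating the action critic.** If $Q(s,a)=r(s,a)+\gamma V(s')$, the corrections $D_h=\bar V_h-V_h$ in (2) satisfy
$$D_h=\alpha\chi_k(e_h+\gamma\lambda_qD_{h+1}). \tag{5}$$
Let $F^{\rm IQ}=V_0+D_0$, where (5) is started from $D_T=0$ and $T\to\infty$. Write $V^{\rm IQ}$ for its learned value.

To model fragment boundaries, let the remaining length $T\in\{1,2,\dots,\infty\}$ at state $s$ have a law $\mu_s$, independently of the subsequent rollout.

**Proposition 6 (Reduction to full rollouts).** *The estimator $F^{\rm IQ}$ is coherent. For every $\mu$, the expected two-critic update (2) is a contraction, and the state component $V_\mu$ of its fixed point satisfies*
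$$V_\pi^\tau\le V_\mu\le V^{\rm IQ}.$$
*Moreover, $V_\mu=V^{\rm IQ}$ for $T\equiv\infty$, and $V_\mu\to V^{\rm IQ}$ as $\max_s\mathbb E_{\mu_s}\gamma^T\to0$.*

*Proof sketch.* At the full-rollout fixed point, truncation replaces a correction by its conditional mean. Jensen's inequality then applies. See Appendix A.2. □

### 4.1 The Level That Is Learned

**Theorem 7 (Exact effective level).** *For every $\gamma\in(0,1)$ and $1\le H\le\infty$, the effective odds of $F^{\rm IQ}$ are*
$$K_H=1+(k-1)\sum_{j=0}^{H-1}(\Lambda k)^j. \tag{6}$$
*With $\tau_H$ the corresponding level, every instance of horizon $H$ satisfies $V_\pi^\tau\le V^{\rm IQ}\le V_\pi^{\tau_H}$ whenever $\tau_H<1$. Neither level can be improved. Over all horizons,*
$$\tau_\infty=\begin{cases}\dfrac{(1-\Lambda)\tau}{1-2\Lambda\tau},&\tau<\dfrac1{1+\Lambda},\\[2mm] 1,&\tau\ge\dfrac1{1+\Lambda}.\end{cases} \tag{7}$$

*Proof sketch.* A success travels backward with factor $\Lambda$ per step, and a penalty with factor $\Lambda/k$. All three impulse responses have geometric tails, so (3) can be solved explicitly. It gives $b_m=k^{-m}$ and $a_m=K_mk^{-m}$. See Appendix A.3. □

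Thus the effective odds are bounded below the threshold, linear in $H$ at it, and exponential above it. By Proposition 6, $\tau_\infty$ is also the sharp level when all finite fragment lengths are allowed.

Table 1: Effective levels at the settings of Anonymous (2027), with $\lambda_v=0.95/\tau$.

| Setting | $\tau$ | $\Lambda$ | Threshold | $\tau_{10}$ | $\tau_{20}$ | $\tau_\infty$ |
|---|---|---|---|---|---|---|
| IV | 0.60 | 0.95 | 0.513 | 0.976 | 0.999 | 1 |
| IQ, $\lambda_q=0.9$ | 0.60 | 0.855 | 0.539 | 0.954 | 0.996 | 1 |
| IQ on Atari, $\lambda_q=0.99$ | 0.55 | 0.9405 | 0.515 | 0.846 | 0.959 | 1 |

*Remark 1 (Calibration).* At fixed $\Lambda$, the learned value stays below $V_\pi^\sigma$ on all instances exactly when $\tau\le\sigma/(1-\Lambda+2\Lambda\sigma)$. For $\Lambda=0.95$, guaranteeing level $0.6$ requires $\tau\le60/119\approx0.504$.

**Corollary 8 (Mixtures of rollout lengths).** *Average the IV target over a length $T\ge1$ whose law does not depend on the state, and let $A(x)=\sum_{n\ge1}\Pr(T\ge n)x^{n-1}$. The effective odds at horizon $H$ are the supremum of the first $H$ Taylor coefficients of*
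$$\frac{k\,A(\alpha ky)}{(1-y)\,A(\alpha y)}. \tag{8}$$

The proof is in Appendix A.3. Uniform lengths model regression at every position of a fragment. Geometric lengths with $\alpha=1$ give the risk-sensitive PPO target of Jiang et al. (2024). For that target, (8) reduces to (6), with $\Lambda$ equal to their trace parameter.

### 4.2 The Value of a Single Gamble

The margins in the balanced lock are small, but restarts accumulate them. In a *restarting lock*, quitting returns to state $n$ with reward zero, winning pays 1, and losing pays 0. Each episode then succeeds with probability $p$, independently of everything before its last action. Put
$$G_K(p)=\frac{Kp}{Kp+1-p},\qquad G_\infty(p)=1.$$

**Theorem 9 (Maximal value of a fixed gamble).** *Fix $p\in(0,1)$. Every restarting lock has $V_\pi^\tau(n)\le G_k(p)$, whereas*
$$\sup_{n,\ \theta,\ \gamma<1}V^{\rm IQ}(n)=G_{K_\infty}(p).$$
*In particular, the supremum is 1 for every $p$ when $\tau\ge1/(1+\Lambda)$.*

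*Proof sketch.* Consider a terminating lock that pays $t<G_{K_\infty}(p)$ for quitting. For suitable parameters, its learned value exceeds $t$. By convexity, a restart is worth at least a sure payment of the discounted starting value. That value therefore cannot be at most $t$. See Appendix A.4. □

At the defaults, a gamble won once in a thousand episodes has implicit value below $0.0015$. A reward-free prelude that reveals nothing about the outcome can raise its learned value above $0.999$.

## 5 THE PRICE OF LONG-RANGE CREDIT

Could another estimator carry successes equally far with bounded optimism? The next theorem settles this for monotone estimators. Its first part assumes no convexity, homogeneity or recursive form.

**Theorem 10 (Exact optimism–credit trade-off).** *Let $k\le K<\infty$.*

*(a) If a monotone estimator satisfies $V^{[k]}\le V_F\le V^{[K]}$ on every instance of horizon $n$, then*
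$$c_n\le\min\{1,\,Kk^{-n}\}. \tag{9}$$

*(b) There is a coherent estimator that satisfies $V^{[k]}\le V_F\le V^{[K]}$ on every instance and attains (9) for all $n$. It is $F=V_0+D_0$, where*
$$D_h=\chi_{g_h}\Big(\chi_{k/g_h}(e_h)+\frac{\gamma g_h}{k}D_{h+1}\Big),\qquad g_h=\frac{k_{h+1}}{k_h},\quad k_h=\min\{k^{h+1},K\}. \tag{10}$$

*Proof sketch.* To stay above $V^{[k]}$, an estimator must attenuate a rarely reached penalty by a factor $k$ per step. To stay below $V^{[K]}$, it can weight a success at the same place at most $K$ times more. Recursion (10) uses undamped IV steps until the allowed odds are exhausted, and then a linear trace with decay $1/k$. See Appendix A.5. □

*Remark 2 (The threshold is universal).* Suppose a monotone estimator always dominates $V_\pi^\tau$, and its credit is at least a positive constant times $\Lambda^n$. If $\tau>1/(1+\Lambda)$, then (9) forces its effective level to be 1.

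*Remark 3 (IQ and IV are nearly optimal).* The estimator $F^{\rm IQ}$ has $c_H=\alpha\Lambda^{H-1}$. When $\Lambda k>1$, Equation (6) gives
$$K_H\le\frac{\lambda_q(k-1)}{\Lambda k-1}\;c_Hk^H .$$
By (9), every monotone estimator that dominates $V_\pi^\tau$ and has this credit has effective odds at least $c_Hk^H$. The prefactor is below 1.18 for default IV and below 1.6 for default IQ.

## 6 RELATED WORK

**Implicit values and asymmetric errors.** Asymmetrically weighted temporal differences go back to Mihatsch & Neuneier (2002). Kostrikov et al. (2022) and Ma et al. (2022) use expectiles for offline value learning, and Anonymous (2027) prove contraction of coupled population updates. Those population theorems are unaffected by our results. The closest analysis is that of Jiang et al. (2024), who use the IV recursion with $\alpha=1$ and observe in a footnote that sampling changes its fixed point. Luo & Delage (2026) connect their one-step operator to dynamic expectiles. Corollary 8 gives the exact worst-case level of their sampled target.

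**Expectiles of multi-step returns.** Ghanem & Ghogho (2026) and Panahi et al. (2026) apply a single expectile to an $n$-step return and prove contraction. The former also bound the bias relative to optimal values. For the state-value target $V_0+\chi_k(\sum_{h<n}\gamma^he_h)$, we have $c_m=kd_m$, so Theorem 5 gives effective odds $k$. This target has full credit up to step $n$, so by Theorem 10 it falls below the implicit value on some instance when $n\ge2$. Bellini et al. (2018) study the related time-consistency properties of conditional expectiles.

**Traces and trade-offs.** Retrace cuts traces to preserve a given policy's value (Munos et al., 2016), and Köse & Ruszczyński (2020) apply linear traces to risk-adjusted errors. The tail of (10) follows these ideas. Rowland et al. (2020) prove a lower bound on a sum of variance, contraction and bias terms in off-policy evaluation. Tang (2020) studies bias and contraction for self-imitation. Theorem 10 concerns a different pair of quantities and determines their trade-off exactly at every lag.

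## 7 CONCLUSION AND LIMITATIONS

For sampled multi-step implicit values, τ is the lower end of a range of optimism. The upper end is given by (6), and over unbounded horizons it reaches one at $\tau=1/(1+\Lambda)$. Above this threshold, no monotone estimator with the same lower end and the same long-range credit has bounded optimism.

These are worst-case results for exact tabular regression under a fixed policy. They do not cover minimum ensembles, function approximation or actor updates, and they do not measure the optimism on any benchmark. Theorem 9 lets $\gamma$ approach one. We assumed deterministic environments. For value-only targets such as IV, the results extend to finitely supported random transitions by treating each action–outcome pair as an action, but the reference expectile then includes environmental noise.

## A SAMPLED OPERATORS AND PROOFS

Write $u^\pm=\max\{\pm u,0\}$. For $K\ge1$, the map $\chi_K$ is increasing, convex, positively homogeneous and 1-Lipschitz. Also $\chi_K\circ\chi_{K'}=\chi_{KK'}$, and $\chi_K\le\chi_{K'}$ when $K\le K'$.

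A coherent $F$ is jointly subadditive and positively homogeneous in $(\mathbf V,\mathbf r)$. The bound on $\Phi$ makes its value on the tails of bounded sequences tend to zero. Hence $F$ is at most the infinite sum of its values on single coordinates.

### A.1 Effective Odds: Proof of Theorem 5

**Summability.** For every $N$, the Lipschitz condition and subadditivity give
$$-\rho\le F\Big(-\sum_{j\le N}\mathbf 1_j,\,0\Big)\le-\sum_{j\le N}\gamma^jw_j .$$
Thus $\sum_j\gamma^jw_j\le\rho$. Also $c_n,d_n\le L$. Summing (3) yields
$$\sum_{m\le N}\gamma^{m-1}a_m\le\frac{L}{1-\gamma}+\rho\sum_{m\le N}\gamma^{m-1}a_m,$$
and likewise for $b_m$. Therefore $u_m=a_m-Kb_m$ satisfies $\sum_m\gamma^{m-1}|u_m|<\infty$ and
$$u_m=c_m-Kd_m+\sum_{j<m}w_ju_{m-j}. \tag{11}$$

**Sufficiency.** Assume (4), and take an instance of horizon $H$ with state transition matrix $P$. Let $W=V^{[K]}$, let $e_h$ be its temporal differences, and put $g(s)=\mathbb E[e_0^+\mid s_0=s]$. By (1), $\mathbb E[e_0^-\mid s_0=s]=Kg(s)$. Define
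$$U=\sum_{m\ge1}\gamma^{m-1}u_mP^{m-1}g .$$
We have $g\ge0$, $u_m\le0$ for $m\le H$, and $P^{m-1}g=0$ for $m>H$. Hence $U\le0$, and $U$ vanishes at terminal states.

Predictions $W+U$ with rewards $r_h$ have the same temporal differences as predictions $U$ with rewards $e_h$. This is potential-based shaping (Ng et al., 1999). Using subadditivity and $U\le0$,
$$\begin{aligned}F(\mathbf W+\mathbf U,\mathbf r)-W(s_0)&=F(\mathbf U,\mathbf e)\\&\le\sum_{j\ge0}\gamma^jw_jU(s_j)+\sum_{n\ge1}\gamma^{n-1}\big(c_ne_{n-1}^+-d_ne_{n-1}^-\big).\end{aligned}$$
Take expectations and collect the coefficient of $P^{m-1}g$. By (11),
$$\mathcal G(W+U)-W\le\sum_{j\ge0}\gamma^jw_jP^jU+\sum_{n\ge1}\gamma^{n-1}(c_n-Kd_n)P^{n-1}g=U .$$
Lemma 2 gives $V_F\le W+U\le W$.

**Necessity.** We prove a statement that is also used in Appendix A.4.

> (∗) Fix $n$ and $p\in(0,1)$. If $V_F\le0$ on the $K$-balanced lock for every $\theta$, then $u_m\le0$ for all $m\le n$.

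This suffices, since the lock has horizon $n$ and $V^{[K]}=0$.

Let $v_m=V_F(m)\le0$ and $\tilde v_m=v_m/(p\theta^m\gamma^{m-1})$. We show by induction that $\tilde v_m\to u_m$ as $\theta\to0$. The induction hypothesis gives $v_i=O(\theta^i)$ for $i<m$. By homogeneity and the Lipschitz condition, a rollout from $m$ falls into one of three cases.

- It quits immediately, with probability $1-\theta$. Its target is exactly $w_0v_m$.
- It quits in state $m-j$, where $1\le j<m$, with probability $(1-\theta)\theta^j$. Its target is $\gamma^jw_jv_{m-j}+O(|v_m|+\theta^{m-j+1})$.
- It wins or loses, with total probability $\theta^m$. Its conditional mean target is $p\gamma^{m-1}(c_m-Kd_m)+O(|v_m|+\theta)$.

The fixed-point equation therefore reads
$$v_m=\sum_{j<m}(\theta\gamma)^jw_jv_{m-j}+p\theta^m\gamma^{m-1}(c_m-Kd_m)+O(\theta|v_m|+\theta^{m+1}).$$
After normalization,
$$(1-w_0+O(\theta))\,\tilde v_m=c_m-Kd_m+\sum_{j=1}^{m-1}w_j\tilde v_{m-j}+O(\theta).$$
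Since $w_0<1$, comparison with (11) gives $\tilde v_m\to u_m$. As $\tilde v_m\le0$, we conclude that $u_m\le0$. □

### A.2 Reduction: Proof of Proposition 6

**Coherence.** Recursion (5) composes nondecreasing sublinear maps and gives $|D_h|\le|e_h|+\gamma|D_{h+1}|$. It is $\gamma$-Lipschitz in $D_{h+1}$, so the limit $T\to\infty$ exists uniformly on bounded inputs. It can be rewritten as
$$\bar V_h=\max_{\ell\in\{\alpha,\beta\}}\Big[(1-\ell)V_h+\ell\big(r_h+\gamma(1-\lambda_q)V_{h+1}+\gamma\lambda_q\bar V_{h+1}\big)\Big]. \tag{12}$$
All coefficients are nonnegative. Backward induction gives monotonicity and the Lipschitz constant $1-\beta(1-\gamma)$ in the predictions.

**Contraction.** In (2), $\bar V_h=\max_{\ell\in\{\alpha,\beta\}}[(1-\ell)V_h+\ell\bar Q_h]$, so both targets are monotone in both critics. Their limits as $T\to\infty$ exist as above. If all predictions change by at most $b$, induction shows that $\bar Q_h$ changes by at most $(1-\lambda_q(1-\gamma))b$, and $\bar V_h$ by at most $(1-\beta\lambda_q(1-\gamma))b$. Thus the expected update $\mathcal G_\mu$ is a monotone contraction, and the comparison argument of Lemma 2 applies to it.

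For a state function $V$, let $z(V)$ be the pair $(Q,V)$ with $Q(s,a)=r(s,a)+\gamma V(s')$. At this pair, (5) holds and
$$\bar V_0-V_0=D_0,\qquad \bar Q_0-Q(s_0,a_0)=\gamma\lambda_qD_1. \tag{13}$$

**Upper bound.** At $V=V^{\rm IQ}$, the untruncated $D_h$ has mean zero given the history up to $s_h$. By (13), $z_*=z(V^{\rm IQ})$ is the fixed point for $T\equiv\infty$.

Truncation at $T$ replaces $D_T$ by zero, its conditional mean. Given the history up to $s_T$, both $D_0$ and $D_1$ are convex functions of $D_T$. Jensen's inequality gives $\mathcal G_\mu z_*\le z_*$, and hence $V_\mu\le V^{\rm IQ}$.

Truncation changes each target by $O(\gamma^T)$. The contraction factor does not depend on $\mu$, so $\|V_\mu-V^{\rm IQ}\|_\infty=O(\max_s\mathbb E_{\mu_s}\gamma^T)$.

**Lower bound.** Take $V=V_\pi^\tau$ and $D_T=0$. Suppose $D_{h+1}$ has nonnegative mean given the history up to $s_{h+1}$. Jensen's inequality and (1) then give
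$$\mathbb E[D_h\mid s_0,a_0,\dots,s_h]\ge\alpha\,\mathbb E[\chi_k(e_h)\mid s_h]=0.$$
This holds for all $h$ by backward induction, and for $T=\infty$ by taking limits. By (13), $\mathcal G_\mu z(V_\pi^\tau)\ge z(V_\pi^\tau)$, so $V_\mu\ge V_\pi^\tau$. □

### A.3 Solving the Renewal Equation: Proofs of Theorem 7 and Corollary 8

Use the formal power series $w(x)=\sum_{j\ge0}w_jx^j$ and $a(x)=\sum_{m\ge1}a_mx^{m-1}$, and define $b(x),c(x),d(x)$ in the same way as $a(x)$. Then (3) says that $a=c/(1-w)$ and $b=d/(1-w)$.

**Theorem 7.** Put $\eta=\beta\lambda_q=\Lambda/k$. In (12), a positive reward is propagated with $\ell=\alpha$ and a negative one with $\ell=\beta$. An isolated prediction $V_j=-1$ gives $\bar V_j=-(1-\alpha)$. For $j\ge1$, it then gives $\bar V_{j-1}=-\gamma\beta(1-\Lambda)$. Consequently,
$$c_n=\alpha\Lambda^{n-1},\qquad d_n=\beta\eta^{n-1},\qquad w_0=1-\alpha,\qquad w_j=\beta(1-\Lambda)\eta^{j-1}\quad(j\ge1).$$
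Since $\alpha\eta=\beta\Lambda$,
$$1-w(x)=\frac{\alpha-\beta x}{1-\eta x},\qquad b(x)=\frac1{k-x},\qquad a(x)=\frac{k(1-\eta x)}{(k-x)(1-\Lambda x)}.$$
Thus $b_m=k^{-m}$, and
$$\sum_{m\ge1}\frac{a_m}{b_m}y^{m-1}=k\,a(ky)=\frac{k(1-\Lambda y)}{(1-y)(1-\Lambda ky)}=\frac1{1-y}\Big(1+\frac{k-1}{1-\Lambda ky}\Big).$$
The coefficient of $y^{m-1}$ is $1+(k-1)\sum_{j<m}(\Lambda k)^j$, which increases with $m$. Theorem 5 now gives (6).

The series converges exactly when $\Lambda k<1$, that is, when $\tau<1/(1+\Lambda)$. In that case $K_\infty=k(1-\Lambda)/(1-\Lambda k)$, which gives (7). The lower level $\tau$ comes from Proposition 6. It cannot be raised, because $V^{\rm IQ}=V_\pi^\tau$ at horizon one, and a fair choice between rewards 0 and 1 has $\sigma$-expectile $\sigma$. □

**Corollary 8.** The truncated IV targets are coherent with common constants, so their mixture is coherent. Let $S_n=\Pr(T\ge n)$. Then $c_n=\alpha^nS_n$, $d_n=\beta^nS_n$ and $w_0=1-\alpha$.

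For $j\ge1$, an isolated $V_j=-1$ produces the target $-(\gamma\beta)^j$ if $T=j$, the target $-(\gamma\beta)^j(1-\alpha)$ if $T>j$, and zero otherwise. Hence $w_j=\beta^j(S_j-\alpha S_{j+1})$, and
$$1-w(x)=(\alpha-\beta x)A(\beta x),\qquad b(x)=\frac1{k-x},\qquad a(x)=\frac{kA(\alpha x)}{(k-x)A(\beta x)}.$$
The generating function $k\,a(ky)$ of the ratios $a_m/b_m$ is (8). Apply Theorem 5. □

### A.4 A Single Gamble: Proof of Theorem 9

**Upper bounds.** Fix $K\ge1$ and put $t=G_K(p)$. In a restarting lock, assign the prediction $t$ to every nonterminal state. Quitting and advancing have temporal difference $(\gamma-1)t\le0$. Winning and losing contribute
$$\theta\big[p(1-t)-(1-p)t/K\big]=0$$
to $\mathbb E\chi_K(e_0)$. Lemma 2 gives $V^{[K]}\le t$. Taking $K=k$ bounds $V_\pi^\tau$. If $K_\infty<\infty$, taking $K=K_\infty$ and using Theorem 7 bounds $V^{\rm IQ}$. In every case $V^{\rm IQ}\le1$, because the constant prediction 1 has no positive temporal difference.

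**A terminating lock.** Fix $1\le K<K_\infty$ and $t=G_K(p)$. In a terminating lock, the learned value is determined successively in states $1,2,\dots$. Namely, $V(m)$ is the $\tau$-expectile of
$$r_0+\gamma(1-\lambda_q)V(s_1)+\gamma\lambda_q\bar V_1\quad\text{given }s_0=m,$$
and the targets at $m$ then follow from (12). This construction is defined and continuous for $\gamma\in(0,1]$.

Let $J_\gamma(x)$ be the value of the top state when quitting, winning and losing pay $x$, $1$ and $0$. By the same induction, raising $x$ by $b\ge0$ raises every value and target by an amount in $[0,b]$. Thus $J_\gamma$ is 1-Lipschitz.

Choose $n$ with $K_n>K$, so that $u_n>0$. By (∗), applied at any fixed discount, there is a $\theta$ for which some state of the $K$-balanced lock has positive learned value. Delete the states above it, and call it $n$. By homogeneity, its value at discount $\gamma$ is $\gamma^{n-1}$ times its value at discount 1. The latter is therefore positive.

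At discount 1, subtracting $t$ from all three terminal payments subtracts $t$ from every nonterminal value. The payments $(t,1,0)$ become $(0,1-t,-t)$. These are $1-t$ times the payments of the $K$-balanced lock. Hence $J_1(t)>t$. By continuity, we may fix $\gamma<1$ with
$$J_\gamma(\gamma t)>t. \tag{14}$$

**Adding restarts.** Let $V=V^{\rm IQ}$ in the restarting lock with these parameters, and put $v=V(n)$. On a rollout that first quits at step $h$, the correction $D_{h+1}$ has conditional mean zero. Replacing it by zero gives exactly the target of the terminating lock with quitting payment $\gamma v$ and predictions $V$. Rollouts that never quit have the same target in both locks.

By Jensen's inequality, the expected update $\mathcal G'$ of that terminating lock satisfies $\mathcal G'V\le V$. Lemma 2 gives $v\ge J_\gamma(\gamma v)$. If $v\le t$, then (14) would imply
$$v\ge J_\gamma(\gamma t)-(t-v)>v,$$
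a contradiction. Thus $v>G_K(p)$. Let $K\uparrow K_\infty$. □

### A.5 Optimism and Credit: Proof of Theorem 10

**Part (a).** First take a path of $n$ single-action states whose only nonzero reward is a final 1. All implicit values equal the ordinary value, so $V_F$ does too. In particular $V_F\ge0$, and monotonicity gives
$$\gamma^{n-1}=F(\mathbf V_F,\mathbf 1_{n-1})\ge F(0,\mathbf 1_{n-1})=\gamma^{n-1}c_n.$$
Hence $c_n\le1$.

Next, let $\mathcal G$ and $V$ be the update and learned value in the $K$-balanced lock of length $n$. By hypothesis, $V\le0$. Put $y=Kp/(1-p)$. Form a second lock by changing the winning reward from $1$ to $-y$, and denote its update and learned value by $\mathcal G'$ and $V'$.

Let $k_\theta=\theta+k(1-\theta)$. Solving (1) in the second lock gives $V^{[k]}(m)=-y\gamma^{m-1}(\theta/k_\theta)^m$. The hypothesis therefore yields
$$-y\le-y\gamma^{m-1}(\theta/k_\theta)^m\le V'(m)\le0. \tag{15}$$

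Monotonicity in rewards gives $\mathcal GV'\ge\mathcal G'V'=V'$. Hence $V\ge V'$, and so $V=\mathcal GV\ge\mathcal GV'$.

With predictions $V'$, the targets from state $n$ in the two locks differ only on the winning rollout, which has probability $p\theta^n$. On that rollout, the second target is at most $F(0,0)=0$. The first is at least $\gamma^{n-1}c_n-y$, by (15) and the Lipschitz condition. Therefore
$$0\ge V(n)\ge(\mathcal GV')(n)\ge-y\gamma^{n-1}(\theta/k_\theta)^n+p\theta^n(\gamma^{n-1}c_n-y).$$
Rearranging,
$$c_n\le\frac{K}{1-p}\,k_\theta^{-n}+\gamma^{1-n}y .$$
Letting $p\to0$ and $\theta\to0$ gives $c_n\le Kk^{-n}$.

**Part (b).** We have $k_0=k$ and $1\le g_h\le k$. Start (10) from $D_T=0$. As in Appendix A.2, the limit $T\to\infty$ exists, is sublinear in $\mathbf e$, and satisfies $|D_0|\le\sum_h\gamma^h|e_h|$.

*Monotonicity.* The quantity $Y_h=V_h+D_h$ is the maximum of
$$(1-\ell\ell')V_h+\ell\ell'r_h+\gamma\ell\Big(\ell'-\frac{g_h}k\Big)V_{h+1}+\gamma\ell\,\frac{g_h}k\,Y_{h+1}$$
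over $\ell\in\{1,1/g_h\}$ and $\ell'\in\{1,g_h/k\}$. All coefficients are nonnegative. Those of $V_h$, $V_{h+1}$ and $Y_{h+1}$ sum to
$$1-\ell\ell'(1-\gamma)\le1-(1-\gamma)/k .$$
By backward induction, $F$ is a monotone estimator, and hence coherent.

*Lower bound.* Take $V=V^{[k]}$. If $D_{h+1}$ has nonnegative mean given the history up to $s_{h+1}$, Jensen's inequality gives
$$\mathbb E[D_h\mid s_0,a_0,\dots,s_h]\ge\mathbb E[\chi_{g_h}(\chi_{k/g_h}(e_h))\mid s_h]=\mathbb E[\chi_k(e_h)\mid s_h]=0.$$
Induction from $D_T=0$, passage to the limit, and Lemma 2 give $V_F\ge V^{[k]}$.

*Credit.* Suppose that only $e_h$ is nonzero. Then $D_h=\chi_k(e_h)$, and $D_i=(\gamma g_i/k)\chi_{g_i}(D_{i+1})$ for $i<h$. Since $\prod_{i<h}g_i=k_h/k$,
$$\Phi(e_h\mathbf 1_h)=\gamma^h\,\frac{k_h}{k^{h+1}}\,\chi_{k_h}(e_h). \tag{16}$$
In particular, $c_n=k_{n-1}/k^n=\min\{1,Kk^{-n}\}$.

*Upper bound.* Subadditivity, (16) and $k_h\le K$ give
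$$D_0\le\sum_{h\ge0}\gamma^hc_{h+1}\,\chi_K(e_h).$$
At $V=V^{[K]}$, each term has mean zero by (1). Thus $\mathcal GV^{[K]}\le V^{[K]}$, and Lemma 2 gives $V_F\le V^{[K]}$. □
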